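# Limits of parameter adaptation in the Nelder-Mead simplex algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, the parameters of the Nelder-Mead algorithm may be chosen anew at every iteration by an arbitrary deterministic rule, which can use the dimension $n$ and all points and function values seen so far. We first consider $n\ge4$ and rules that keep the reflection parameter in a compact subset of $[1,\infty)$ and the contraction parameter in a compact subset of $[1/2,1)$. For every such rule and every nondegenerate initial simplex, we construct a uniformly convex function with locally Hölder continuous gradient on which the algorithm converges to a non-critical point. The same holds for arbitrary compact parameter ranges once $n$ is large. We then show that if the contraction parameter is a constant in $[1/2,1)$ and the reflection parameter is at least 1, the function can be made twice continuously differentiable for every $n\ge3$. This covers the standard parameters and those of Gao and Han. Every step in these examples is an inside contraction.

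**Keywords** Nelder-Mead method · Adaptive parameter · Uniform convexity · Nonconvergence · Resisting oracle

## 1 Introduction

The Nelder-Mead algorithm [10] seeks a minimizer of $f:\mathbb R^n\to\mathbb R$ using function values only. It maintains a simplex whose vertices are sorted so that $f(x_1)\le\dots\le f(x_{n+1})$. It has four parameters: $\alpha>0$ for reflection, $\beta>1$ for expansion, $\gamma\in(0,1)$ for contraction, and $\delta\in(0,1)$ for shrinking. Write $\bar x$ for the average of $x_1,\dots,x_n$. We use the formulation of Lagarias et al. [7].

**One iteration**

1. **Reflection.** Let $x_r=\bar x+\alpha(\bar x-x_{n+1})$. It replaces $x_{n+1}$ when $f(x_1)\le f(x_r)<f(x_n)$.
2. **Expansion.** When $f(x_r)<f(x_1)$, the better of $x_r$ and $\bar x+\beta(x_r-\bar x)$ replaces $x_{n+1}$.
3. **Outside contraction.** When $f(x_n)\le f(x_r)<f(x_{n+1})$, the point $\bar x+\gamma(x_r-\bar x)$ replaces $x_{n+1}$, provided it is no worse than $x_r$.
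4. **Inside contraction.** When $f(x_r)\ge f(x_{n+1})$, the point $\gamma x_{n+1}+(1-\gamma)\bar x$ replaces $x_{n+1}$, provided it is strictly better than $x_{n+1}$.
5. **Shrink.** When a contraction point is refused, the simplex is scaled by $\delta$ about $x_1$.

The standard parameters are $(\alpha,\beta,\gamma,\delta)=(1,2,\frac12,\frac12)$. In [4] the inside contraction has $\alpha\gamma$ in place of $\gamma$, which makes no difference when $\alpha=1$.

A function $f$ is *uniformly convex* if, for some strictly increasing $\rho$ with $\rho(0)=0$,

$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)-t(1-t)\rho(\|x-y\|)\tag{1.1}$$

for all $x,y$ and $0<t<1$. For such functions, Gao and Han [4] proved a sufficient descent inequality for the standard expansion and contraction steps. They deduced that the simplex diameter tends to zero if these steps occur infinitely often. They attributed the poor performance in high dimensions to an excess of reflections, and proposed

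$$\alpha=1,\qquad \beta=1+\frac2n,\qquad \gamma=\frac34-\frac1{2n},\qquad \delta=1-\frac1n.\tag{1.2}$$

They left open both the convergence of this method and the best way to adapt the parameters. Other dimension-dependent choices have since been proposed [9, 13].

Convergence results for the unmodified algorithm concern low dimensions; see [7], and [6] for the planar method without expansions. Galántai [3] studies convergence and modes of failure through products of step matrices. The work closest to ours is that of McKinnon [8]. For $n=2$ and the standard parameters, he gave smooth strictly convex functions on which repeated inside contractions lead to a non-critical point. The remedies in [5, 12, 14] add restarts, further trial points, or stricter acceptance tests. It is natural to ask whether adapting the parameters alone could be enough.

In this paper, a *parameter rule* is any deterministic procedure that chooses each parameter at the moment it is needed, and breaks ties, using $n$ and the entire history of points and function values. We first prove that no rule with $\alpha$ and $\gamma$ in given compact ranges converges to the minimizer on all continuously differentiable uniformly convex functions, once $n$ is large enough (Theorem 4.1). For ranges with $\alpha\ge1$ and $\gamma\ge1/2$, it suffices that $n\ge4$. We then give twice continuously differentiable examples for every $n\ge3$ when $\alpha\ge1$ and $\gamma\in[1/2,1)$ is constant, as in (1.2) (Theorem 4.3). We know of no earlier counterexample for rules that react to the run.

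In our examples one group of vertices descends toward the face spanned by the others. In some direction the simplex becomes thin faster than this group descends, so a slope in that direction goes unnoticed. When the face is a single point, this is McKinnon's mechanism. In higher dimensions, strict convexity forces the face to move as well. Moreover, an adaptive rule leaves no fixed orbit to analyze. We therefore build the function during the run, in the manner of the resisting oracles of Nemirovski and Yudin [11]. For other smooth convex counterexamples built around nested sets, see Bolte and Pauwels [2].

## 2 A pattern of inside contractions

Fix integers $a,b\ge2$ with $a+b=n+1$. Consider a sequence of inside contractions with parameters in $[\gamma_0,\gamma_1]\subset(0,1)$, starting from a nondegenerate simplex $\Delta_0$. The simplices are nested. We call $a$ of the vertices *upper* vertices and the other $b$ the *base*. A new vertex inherits the role of the one it replaces.

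The steps are grouped into *phases* $j=0,1,\dots$. Phase $j$ starts from $\Delta_j$, with base $z_j,\dots,z_{j+b-1}$, and contracts upper vertices until it reaches a simplex $\Delta_j'$. Its last step contracts $z_j$ to a new base vertex $z_{j+b}$, which gives $\Delta_{j+1}$. The *simplices of phase $j$* are those from $\Delta_j$ to $\Delta_j'$ inclusive.

For an affine function $v$, put $\|v\|_\Delta=\max_\Delta|v|$, and let $v_B$ be the mean of $v$ over the base. Let $u_i$ be the values of $v-v_B$ at the upper vertices. Contracting upper vertex $k$ replaces $u_k$ by

$$\gamma u_k+\frac{1-\gamma}{n}\sum_{i\ne k}u_i.\tag{2.1}$$

Choose an affine function $\varphi_0$ that vanishes on the base of $\Delta_0$ and is positive at its upper vertices. For $0\le l<b$, let $s_{0,l}$ be the affine function equal to 1 at $z_l$, to 0 on the rest of the base, and to $1/b$ at the upper vertices. These $b+1$ functions are a basis of a space $V$, which contains the constants.

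Each phase has its own basis $\varphi_j,\ s_{j,l}$ $(j\le l<j+b)$ of $V$. With $s_j=s_{j,j}$ and $z'=z_{j+b}$, it is updated by

$$s_{j+1,j+b}=\frac{s_j}{s_j(z')},\qquad s_{j+1,l}=s_{j,l}-s_{j,l}(z')s_{j+1,j+b},\qquad \varphi_{j+1}=\frac{\varphi_j-\varphi_j(z')s_{j+1,j+b}}{t_j},\tag{2.2}$$

where $j<l<j+b$, and $t_j>0$ is a normalization chosen later. On the base of phase $j$, the function $\varphi_j$ vanishes and $s_{j,l}$ is the indicator of $z_l$. The values of $\varphi_j$ at the upper vertices of a simplex of phase $j$ are its *heights*. We write $H$ for the largest height.

Fix $\theta\in(0,1)$ and $c_0>0$, and let $\eta>0$ be small. Phase $j$ *starts regularly* if all earlier phases are regular and the heights of $\Delta_j$ lie in $[c_0,1/c_0]$. In that case the heights stay positive and $H$ does not increase during the phase. The phase is *regular* if, in addition,

$$\text{the heights of }\Delta_j'\text{ lie in }[c_0\eta,\eta/c_0],\qquad \varphi_j(z_{j+b})\le(\theta-c_0)\eta.\tag{2.3}$$

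Throughout, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $\eta$, on $j$, or on the choices made by the rule. The symbols $O$ and $o$ refer to $\eta\to0$ and are uniform in the same sense. All statements are for sufficiently small $\eta$.

**Lemma 2.1** *Suppose that phase $j$ starts regularly.*

(a) *We have $\|s_{j,l}\|_{\Delta_j}\le1/\gamma_0$. For every affine $v$ and every upper vertex $x$ of the phase, $|v(x)-v_B|\le C\varphi_j(x)\|v\|_{\Delta_j}$. In particular, $s_{j,l}(x)=1/b+O(\varphi_j(x))$.*

*If the phase is regular, the following also hold.*

(b) *We have $0\le s_{j,l}\le1$ on $\Delta_j'$ and $s_j\le1-c$ on $\Delta_{j+1}$. If $\gamma$ is the parameter of the last step, then*

$$\gamma_0\le s_j(z_{j+b})=\gamma+(1-\gamma)\frac a{bn}+O(\eta).\tag{2.4}$$

(c) *For $v\in V$ and every simplex $\Delta$ of the phase, $\|v\|_\Delta\le C(H/\eta)\|v\|_{\Delta_{j+1}}$.*

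(d) *If $j\ge1$, then $\varphi_{j-1}\le(\theta-c)\eta$ on $\Delta_j'$.*

*Proof* We use induction on $j$. The first bound in (a) is clear for $j=0$. For $j\ge1$ it follows from (2.2) and part (b) for the preceding phase. The second bound holds in $\Delta_j$ with $C=2/c_0$, and it persists because the coefficients in (2.1) are nonnegative.

By (a), $s_{j,l}=1/b+O(\eta)$ at the upper vertices of $\Delta_j'$. Since $b\ge2$ and $\gamma\le\gamma_1$, this gives (b).

For (c), solving the last contraction for $z_j$ shows that $\|v\|_{\Delta_j'}\le(2/\gamma_0)\|v\|_{\Delta_{j+1}}$. Write $v=\sum_l v(z_l)s_{j,l}+t\varphi_j$. Evaluation at an upper vertex of $\Delta_j'$ gives $|t|\le C\|v\|_{\Delta_j'}/\eta$. Now evaluate on $\Delta$ and use $H\ge c_0\eta$.

For (d), the function $\varphi_{j-1}/\eta$ lies in $[0,1/c_0]$ on $\Delta_j$. It is at most $\theta-c_0$ on the base. By (a), it is at most $\theta-c_0+O(\eta)$ at the upper vertices of $\Delta_j'$. □

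**Lemma 2.2** *If all phases are regular and their lengths are bounded, then the simplices shrink to a point $p$ at a linear rate.*

*Proof* Let $N$ bound the lengths, and use barycentric coordinates with respect to $\Delta_j$. Put $c=\min\{\gamma_0,(1-\gamma_1)/n\}$. All coordinates of the first new vertex are at least $c$. Each later new vertex gives weight at least $c$ to the one created just before it. All vertices of $\Delta_{j+b}$ are new, so all their coordinates are at least $c^{bN}$. Hence $\operatorname{diam}\Delta_{j+b}\le(1-c^{bN})\operatorname{diam}\Delta_j$. □

## 3 A uniformly convex function that fits the pattern

Fix $\tau\in(1,3)$ with $\tau\ne2$, and put $w_j=\eta^{\tau j}$. Suppose that each phase is supplied, when it starts, with an affine function $Y_j$ such that

$$Y_0\notin V,\qquad Y_{j+1}-Y_j\in V,\qquad \|Y_j\|_{\Delta_j}\le\eta^3w_j.\tag{3.1}$$

These functions carry the hidden slope. To phase $j$ we attach the $b+3$ affine functions

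$$\begin{aligned}L_j^+&=\varphi_j-\theta\eta, & L_j^*&=(1-\theta)\eta\,\bigl(1-K(1-s_j)\bigr),\\ L_j^-&=-K\varphi_j-\eta, & L_{j,l}&=-\eta(Ks_{j,l}+1)\qquad(j\le l<j+b).\end{aligned}$$

The functions in the first row will select the worst vertex, and those in the second row will reject its reflection. The constant $K$ is large and is fixed before $\eta$. Every lower bound that we impose on $K$ involves only constants independent of $K$.

Let $d_0=\operatorname{diam}\Delta_0$ and $d_j=\max\{\operatorname{diam}\Delta_j,d_{j-1}/2\}$. Each function $L$ attached to phase $j$ gives a *piece*

$$G[L]=Y_j+w_jL+Q_j,\qquad Q_j(x)=\eta^3w_j\|x-z_j\|^2/d_j^2.$$

Number the pieces $G_1,G_2,\dots$ phase by phase. If $G_i$ is the $r$th piece of phase $j$, put $\varepsilon_i=2^{-r}\eta^3w_j$. Then $\varepsilon_{i+1}\le\varepsilon_i/2$. When a piece is written without its index, $\varepsilon$ denotes the corresponding number.

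We join the pieces with the usual smooth maximum (see, for example, [1]). Take a convex $\psi\in C^\infty(\mathbb R)$ with $\psi(t)=\max\{t,0\}$ for $|t|\ge1$, and set $M_\varepsilon(u,v)=v+\varepsilon\psi((u-v)/\varepsilon)$. Define

$$F_{m,m}=G_m,\qquad F_{i,m}=M_{\varepsilon_i}(G_i,F_{i+1,m})\quad(i<m),\qquad f_j=F_{1,(j+1)(b+3)}.$$

Note that $f_j$ is known when phase $j$ starts. With $t=\psi'((G_i-F_{i+1,m})/\varepsilon_i)\in[0,1]$, we have

$$\nabla F_{i,m}=t\nabla G_i+(1-t)\nabla F_{i+1,m},\qquad \nabla^2F_{i,m}\succeq t\nabla^2G_i+(1-t)\nabla^2F_{i+1,m}.\tag{3.2}$$

In particular, each $f_j$ is smooth and has a uniformly positive definite Hessian.

**Lemma 3.1** *The following hold at every point.*

(a) $\max_{i\le l\le m}G_l\le F_{i,m}\le\max_{i\le l\le m}(G_l+\varepsilon_l)$.

(b) *If $G_l+\varepsilon_l\le\max_{k\le m}(G_k-3\varepsilon_k)$ for $m<l\le m'$, then $F_{1,m'}=F_{1,m}$.*

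(c) *If $k\le m$ and $G_l+\varepsilon_l\le G_k-\varepsilon_k$ for all other $l\le m$, then $F_{1,m}=G_k$.*

*Proof* The function $M_\varepsilon$ is nondecreasing in each argument and equals $\max\{u,v\}$ when $|u-v|\ge\varepsilon$. It satisfies $\max\{u,v\}\le M_\varepsilon(u,v)\le\max\{u+\varepsilon,v\}$. This gives (a), and then (c).

For (b), let $k$ attain the maximum. For $k<l\le m$,

$$G_l+\varepsilon_l\le G_k-3\varepsilon_k+4\varepsilon_l\le G_k-\varepsilon_k.$$

The bound $G_l+\varepsilon_l\le G_k-\varepsilon_k$ also holds for $m<l\le m'$, by hypothesis. By (a), $F_{k,m}=G_k=F_{k,m'}$, which proves (b). □

Fix $\alpha_1>0$. The *test points* of a simplex are its vertices and their reflections with parameters $\alpha\le\alpha_1$.

**Lemma 3.2** *Suppose that phase $j$ starts regularly, and let $\Delta$ be one of its simplices.*

(a) *On $\Delta$ and at its test points, a piece $G[L]$ of a phase $i\le j$ equals $w_i(L+O(\eta^3))$, and is $O(w_i)$.*

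(b) *On $\Delta_j$, all pieces of earlier phases satisfy $G+\varepsilon<0$, except possibly $G[L_{j-1}^+]$. That piece satisfies the inequality at the points of $\Delta_j$ where $\varphi_{j-1}\le(\theta-c_0)\eta$, which include the base.*

(c) *At an upper vertex of $\Delta$, every $L$ attached to phase $j$ is at most $\max\{L_j^+,0\}$. At the base vertices all these functions are at most $-c\eta$, except that $L_j^*(z_j)=(1-\theta)\eta$.*

(d) *If a phase $i>j$ starts regularly, its pieces satisfy $|G|+\varepsilon=o(Hw_j)$ at the test points of $\Delta$, uniformly in $i$.*

*Proof* At a test point, an affine function $v$ is bounded in absolute value by $(1+2\alpha_1)\|v\|_\Delta$. Part (a) follows from this, (3.1), and the definition of $Q_i$.

Let $i<j$. On $\Delta_{i+1}$ we have $\varphi_i\ge0$, $s_{i,l}\ge0$ and $s_i\le1-c$. For large $K$, therefore, $L_i^-$, $L_{i,l}$ and $L_i^*$ are at most $-c\eta$ there. If $i\le j-2$, Lemma 2.1(d) gives $L_i^+\le-c\eta$ on $\Delta_{i+2}$. Now (b) follows from (a).

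For (c), let $x$ be an upper vertex. Clearly $L_j^-(x)<0$. If $\varphi_j(x)$ is below a small constant, then $0\le s_{j,l}(x)\le3/4$, so $L_{j,l}(x)$ and $L_j^*(x)$ are negative for $K\ge8$. Otherwise they are $O(\eta)$, while $L_j^+(x)\ge c$. The values on the base are read off from the definitions.

For (d), write the affine part of the piece as

$$Y_j+\sum_{k=j+1}^{i}(Y_k-Y_{k-1})+w_iL.$$

Since $\tau<3$, the function $Y_k-Y_{k-1}\in V$ has norm $O(w_k)$ on $\Delta_k$. Likewise $w_iL\in V$ has norm $O(w_i)$ on $\Delta_i$. By repeated use of Lemma 2.1(c), the norm of the affine part on $\Delta$ is at most

$$\eta^3w_j+CHw_j\sum_{r\ge1}(C\eta^{\tau-1})^r=o(Hw_j).$$

Finally, $d_i\ge2^{j-i}d_j$ gives $Q_i\le C\eta^3w_j(4\eta^\tau)^{i-j}$ at the test points. □

**Proposition 3.3** *Suppose that all phases are regular, that their lengths are bounded, and that (3.1) holds. Let $p$ be the limit of the simplices. Then $f=\lim f_j$ is uniformly convex and continuously differentiable, and $\nabla f(p)\ne0$. Away from $p$, the function $f$ is $C^\infty$ with positive definite Hessian.*

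*If $\tau<2$ and $0<\nu<\tau-1$ is fixed before $\eta$, then $\nabla f$ is locally $\nu$-Hölder continuous. If $\tau>2$, then $f\in C^2$.*

*Proof* By Lemma 2.1(c), there is $R=C/\eta$ such that $\|v\|_{\Delta_j}\le R\|v\|_{\Delta_{j+1}}$ for $v\in V$. Hence $Y_j$ converges to an affine function $Y$ with

$$Y-Y_j\in V,\qquad \|Y-Y_j\|_{\Delta_j}\le\sum_{k\ge j}2R^{k+1-j}\eta^3w_k\le C\eta^2w_j.\tag{3.3}$$

Since $Y\notin V$ and $V$ contains the constants, $\nabla Y\ne0$.

*Regularity of the gradient.* Fix a ball, and let $C'$ denote constants that may also depend on the ball, on $\Delta_0$ and on $\eta$. On this ball, a piece $G_i$ of phase $j$ satisfies

$$|G_i-Y|+\|\nabla G_i-\nabla Y\|\le C'R^jw_j,\qquad \|\nabla^2G_i\|\le C'4^jw_j.$$

Both bounds decrease geometrically in $j$. By (3.2),

$$\|\nabla F_{i,m}-\nabla Y\|\le C'R^jw_j.\tag{3.4}$$

The weight $t$ in (3.2) therefore has Lipschitz constant at most $C'R^j$. Applying (3.2) through phase $J-1$, and then (3.4), gives for every $J\ge j$

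$$\|\nabla F_{i,m}(x)-\nabla F_{i,m}(y)\|\le C'R^Jw_J+C'\|x-y\|\sum_{j\le k<J}R^{2k}w_k.\tag{3.5}$$

Suppose $\tau<2$. Then $R^2\eta^\tau>2$ and $R^{1+\nu}\eta^\tau\le1$. Take $i=1$ and, for $0<\|x-y\|\le1$, choose $J$ with $R^{-J-1}<\|x-y\|\le R^{-J}$. The right side of (3.5) is then at most $C'\|x-y\|^\nu$.

Suppose $\tau>2$. Then $R^2\eta^\tau<1$. Letting $J\to\infty$ shows that $\nabla F_{i,m}$ has Lipschitz constant at most $C'(R^2\eta^\tau)^j$.

The functions $F_{i,m}$ are nondecreasing in $m$ and locally bounded, and their gradients are equicontinuous by (3.5). So they converge to convex $C^1$ functions $F_i$ that satisfy the same estimates. We have $F_i=M_{\varepsilon_i}(G_i,F_{i+1})$ and $f=F_1$.

*The point $p$.* By Lemma 3.2(a,b), $G_l(p)\to0$ and $G_l(p)+\varepsilon_l<0$ for all $l$. Thus $F_i(p)\ge0>G_l(p)+\varepsilon_l$. It follows that, for each $i$, $f=F_i$ in a neighborhood of $p$. Now (3.4) gives $\nabla f(p)=\nabla Y\ne0$. If $\tau>2$, then $\nabla f$ has arbitrarily small Lipschitz constants near $p$. So $\nabla^2f(p)=0$, and $f\in C^2$ will follow from smoothness away from $p$.

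*Other points.* Let $x\ne p$, and let $\ell$ be the largest value at $x$ of the functions $L$ attached to phase $j$. Their definitions give

$$\ell\ge-\eta,\qquad |\varphi_j(x)|\le C(\ell+2\eta),\qquad s_{j,l}(x)\ge-C(\ell+2\eta)/\eta.$$

Since $1=\sum_l s_{j,l}+t\varphi_j$ for some $|t|\le C$, we also have $|s_{j,l}(x)|\le C(\ell+2\eta)/\eta$. By (3.3), the coefficients of $Y-Y_j$ in the basis of phase $j$ are $O(\eta^2w_j)$. Hence $|Y(x)-Y_j(x)|\le w_j(\ell+2\eta)$, and some piece of phase $j$ satisfies

$$G(x)\ge Y(x)+Q_j(x)-2\eta w_j.$$

As $z_j\to p$ and $d_j\to0$, we have $Q_j(x)/w_j\to\infty$. So some piece has $G(x)-3\varepsilon>Y(x)$. Since $G_l+\varepsilon_l\to Y$ locally uniformly, Lemma 3.1(b) shows that $f$ coincides near $x$ with one of the $f_j$. It is therefore smooth there, with positive definite Hessian.

*Uniform convexity.* The affine parts of the pieces form a bounded family, and $\nabla^2Q_j\preceq\frac12\nabla^2Q_0$ for $j\ge1$. By Lemma 3.1(b), $f=f_0$ outside a large ball. Consequently

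$$\mu(r)=\inf_{\|x-p\|\ge r}\lambda_{\min}(\nabla^2f(x))$$

is positive and nondecreasing for $r>0$.

Let $\|x-y\|=r$ and $g(u)=f(ux+(1-u)y)$. Then

$$tg(1)+(1-t)g(0)-g(t)=\int_0^1\min\{t,u\}(1-\max\{t,u\})\,dg'(u)\ge t(1-t)\int_0^1u(1-u)\,dg'(u).$$

Outside an interval of length at most $1/2$ we have $g''\ge r^2\mu(r/4)$. So (1.1) holds with $\rho(r)=r^2\mu(r/4)/24$. □

## 4 Why adaptive parameters do not guarantee convergence

We say that the method *collapses* on $f$ if every iteration is an inside contraction and the simplices shrink, at a linear rate, to a point $p$ with $\nabla f(p)\ne0$. The parameters $\beta$ and $\delta$ are then never used, so we place no restriction on them.

### 4.1 Arbitrary deterministic rules

**Theorem 4.1** *Let $0<\alpha_0\le\alpha_1<\infty$ and $0<\gamma_0\le\gamma_1<1$. Suppose that an integer $a$ with $2\le a\le n-1$ satisfies*

$$\chi:=\frac{(1-\gamma_0)a}{\gamma_0n}<1,\qquad a-1+\chi<\frac{\alpha_0n}{1+\alpha_0}.\tag{4.1}$$

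*Put*

$$\nu_*=\frac{a-1}{n+1-a}\Bigl(\gamma_0-\frac1{n+1}\Bigr),$$

*and let $0<\nu<\min\{1,\nu_*\}$. Take any parameter rule that always returns $\alpha\in[\alpha_0,\alpha_1]$ and $\gamma\in[\gamma_0,\gamma_1]$, and any nondegenerate initial simplex in $\mathbb R^n$. Then the method collapses on some uniformly convex function with locally $\nu$-Hölder continuous gradient. If $\nu_*>1$, the function can be chosen in $C^2$.*

Note that $\chi<1$ implies $\gamma_0>1/(n+1)$, so $\nu_*>0$.

*Proof* Let $b=n+1-a$. Choose $\theta<\gamma_0$ so close to $\gamma_0$ that (4.1) holds with $\chi'=(1-\gamma_0)a/(\theta n)$ in place of $\chi$. Put

$$\theta'=\tfrac12(\theta+\gamma_0),\qquad c_0=\tfrac12\min\{\theta'-\theta,\ \theta(1-\chi')\}.$$

Choose $\tau<1+\nu_*$ in $(1+\nu,2)$, or in $(2,3)$ for the last assertion. Let all initial heights equal 1. Let $Y_0$ be an affine function that vanishes on the base, is not a multiple of $\varphi_0$, and has $\|Y_0\|_{\Delta_0}\le\eta^3$. Then $Y_0\notin V$.

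We answer the queries of the algorithm as follows. At a base vertex $z_l$ we report $(1-\theta)\eta w_l$. At any other point queried in phase $j$ we report the value of $f_j$. The initial upper vertices are counted in phase 0.

We prove by induction that the algorithm follows the pattern of Sect. 2 and that, when phase $j$ begins:

- the phase starts regularly, with $H=1$;
- $Y_0,\dots,Y_j$ satisfy (3.1), and $Y_j$ vanishes on the base;
- the values reported at the current upper vertices are those of $f_j$;
- if $j\ge1$, the function $g=\varphi_{j-1}/\eta$ satisfies $g(z_{j+b-1})\le\chi'\theta+o(1)$.

Recall that $g$ vanishes on the rest of the base. By Lemmas 3.1 and 3.2(a–c), these hypotheses give

$$f_j(z_j)=(1-\theta)\eta w_j,\qquad f_j<0\ \text{ on the rest of the base}.\tag{4.2}$$

*Step 1: every iteration is an inside contraction.* We show at the same time that every height $h$ in the phase satisfies

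$$h\ge\max\{\theta'\eta,\ cH\}.\tag{4.3}$$

This holds in $\Delta_j$. Let $x$ be the worst vertex at some iteration. For affine $v$ we have $v(x_r)=(1+\alpha)v(\bar x)-\alpha v(x)$. By the choice of $\theta$, if $v(x)>0$, then

$$v(\bar x)\le\Bigl(\frac{a-1+\chi'}n+o(1)\Bigr)v(x)\quad\Longrightarrow\quad v(x_r)\le-c\,v(x),\tag{4.4}$$

with $c$ independent of $K$. We distinguish three cases, using Lemma 3.1(a) and Lemma 3.2(a–c) in each.

*Case 1: $j\ge1$, $x$ is an upper vertex, and $G[L_{j-1}^+](x)+\varepsilon\ge0$.* Then $g(x)\ge\theta-o(1)$. The pieces of phase $j$ are $O(w_j)=o(\eta w_{j-1})$. Hence, for every upper vertex $y$,

$$\eta w_{j-1}(g(y)-\theta-o(1))\le f_j(y)\le f_j(x)\le\eta w_{j-1}(g(x)-\theta+o(1)).$$

So $g(y)\le g(x)+o(1)$, and (4.4) applies to $g$. For large $K$, the piece $G[L_{j-1}^-]$ gives

$$f_j(x_r)\ge\eta w_{j-1}(Kc\,g(x)-1-o(1))>f_j(x).$$

Also $g(x)-g_B\ge\theta/2-o(1)$, so $\varphi_j(x)\ge c$ by Lemma 2.1(a).

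*Case 2: $x$ is an upper vertex and Case 1 does not hold.* All pieces of earlier phases now have $G+\varepsilon<0$ at $x$. Therefore $f_j(x)\le w_j(\varphi_j(x)-\theta\eta+O(\eta^3))$. Comparing this with the values at the highest upper vertex and at $z_j$, we obtain

$$\varphi_j(x)\ge\max\{H,\eta\}-O(\eta^3).\tag{4.5}$$

So (4.4) applies to $\varphi_j$. For large $K$, the piece $G[L_j^-]$ gives

$$f_j(x_r)\ge w_j(KcH-\eta-O(\eta^3))>f_j(x).$$

*Case 3: $x$ is a base vertex.* Then $x=z_j$, and comparison with the highest upper vertex gives $H\le\eta+O(\eta^3)$. Thus $s_j(\bar x)=a/(bn)+O(\eta)$. Since $a/b\le a-1$, (4.4) applies to $s_j$. For large $K$, the piece $G[L_{j,j}]$ gives

$$f_j(x_r)\ge\eta w_j(Kc-1-o(1))>f_j(z_j).$$

In all three cases an inside contraction is tried. In Cases 1 and 2 it is accepted, by (4.2) and the strict convexity of $f_j$. The new height is at least $\gamma_0\varphi_j(x)$, so (4.3) persists. In Case 3 the contraction is accepted because $w_{j+b}<w_j$, and the phase ends.

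*Step 2: the phase is regular.* We first show that Case 1 occurs at most $C$ times. The maximum $\hat g$ of $g$ over the current simplex is nonincreasing and at most $1/c_0$. A new upper vertex gives weight at least $(1-\gamma_1)/n$ to $z_j$, where $g=0$. So it is created with $g\le(1-c)\hat g$. A Case 1 step removes a vertex with $g\ge(1-o(1))\hat g$. Among any $a+1$ such steps, one removes a vertex created at or after the first of them. Hence $\hat g$ falls by a fixed factor over these steps. Since Case 1 requires $\hat g\ge\theta-o(1)$, the claim follows.

Let $S\le a$ be the sum of the heights. By (2.1) and (4.5), each Case 2 step multiplies $S$ by at most $1-c$. Case 1 requires $H\ge c$, so it is confined to the first $C$ steps of the phase. By (4.3), Case 3 occurs after $O(\log(1/\eta))$ steps.

The heights of $\Delta_j'$ lie in $[\theta'\eta,\eta+O(\eta^3)]$, and

$$\varphi_j(z_{j+b})\le(1-\gamma_0)aH/n\le(\chi'\theta+o(1))\eta.$$

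So the phase is regular, and the last induction hypothesis holds for $j+1$.

The inequality $\gamma+(1-\gamma)a/(bn)\ge1/b$ is equivalent to $\gamma\ge1/(n+1)$. By (2.4), therefore, $0\le s_{j+1,j+b}\le1+O(\eta)$ at the upper vertices. The numerator of $\varphi_{j+1}$ in (2.2) thus takes values in $[(\theta'-\theta)\eta,\eta+O(\eta^3)]$ at these vertices. Let $t_j$ be the largest of these values. The new heights then lie in $[c_0,1]$.

*Step 3: construction of $Y_{j+1}$.* By Step 2 and (4.3), after the first $C$ steps all steps up to $\Delta_j'$ belong to Case 2, and every upper vertex was created after the last Case 1 step of the phase, by a Case 2 step. At that moment $H\ge c$. We consider the part of the phase from that moment on.

Let $h_i$ be the heights, and put

$$e_i=h_i-\frac S{n+1},\qquad E=\max_ie_i\ge\frac{bH}{n+1},\qquad \tilde\gamma=\gamma_0-\frac{1-\gamma_0}n>0.$$

A Case 2 step replaces $h_k$ by at least

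$$\gamma_0h_k+(1-\gamma_0)\frac{S-h_k}n=\tilde\gamma h_k+(1-\tilde\gamma)\frac S{n+1}.$$

Here $h_k\ge(1-o(1))H$, and neither $H$ nor $S$ increases afterwards. Hence

$$e_i\ge(\tilde\gamma-o(1))E>0\qquad\text{for all }i.\tag{4.6}$$

For any affine function, consider its deviations at the upper vertices from its mean over all $n+1$ vertices. Contracting vertex $k$ multiplies the $k$th deviation by $\gamma$, and adds $(1-\gamma)/n$ times its old value to each of the others. The deviations of $\varphi_j$ are the $e_i$. Write those of $Y_j$ as $\zeta_ie_i$, and put $u=(1-\gamma)e_k/n\le E/n$. The step leaves $\zeta_k$ unchanged and multiplies $\zeta_i-\zeta_k$ by $e_i/(e_i+u)$. So it divides $\max_i\zeta_i-\min_i\zeta_i$ by at least $1+u/E$.

The same step decreases $\sum_ie_i=bS/(n+1)$ by $bu$. By (4.6) and $b\le n-1$, the new sum is at least $(a-1)\tilde\gamma E$. If $S'$ is the new value of $S$, it follows that

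$$\nu_*\log\frac S{S'}\le\frac{\nu_*bu}{(a-1)\tilde\gamma E}=\frac n{n+1}\cdot\frac uE\le\log\Bigl(1+\frac uE\Bigr).$$

At the start of this part of the phase, $|\zeta_i|\le C\|Y_j\|_{\Delta_j}$ and $S\ge c$. At its end, $S\le C\eta$. Hence in $\Delta_j'$

$$\max_i\zeta_i-\min_i\zeta_i\le C\eta^{\nu_*}\|Y_j\|_{\Delta_j}.$$

Let $v=Y_j-\zeta_1\varphi_j$, with $\zeta_1$ taken in $\Delta_j'$. Its deviations at the upper vertices are $O(\eta^{1+\nu_*})\|Y_j\|_{\Delta_j}$. The deviations over all vertices sum to zero and $v$ vanishes on the base, so $\|v\|_{\Delta_j'}$ obeys the same bound. Define

$$Y_{j+1}=v-v(z_{j+b})\,s_{j+1,j+b}.$$

This function vanishes on the new base and differs from $Y_j$ by an element of $V$. Since $\tau<1+\nu_*$,

$$\|Y_{j+1}\|_{\Delta_{j+1}}\le C\eta^{1+\nu_*}\eta^3w_j\le\eta^3w_{j+1}.$$

*Step 4: later phases do not change the reported values.* At an upper vertex of a simplex of phase $j$, (4.3) gives $G[L_j^+]-3\varepsilon\ge cHw_j$. At each reflection point, the piece used in Step 1 satisfies the same bound. So does $G[L_j^*]$ at $z_j$, regarded as a vertex of $\Delta_j'$. By Lemmas 3.2(d) and 3.1(b), $f_i=f_j$ at all these points for every later phase $i$. The case $i=j+1$ completes the induction.

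Proposition 3.3 now provides $f=\lim f_j$. By Step 4 and (4.2), $f$ agrees with every reported value. The rule is deterministic, so its run on $f$ is the run just constructed. Lemma 2.2 and Proposition 3.3 give the remaining assertions. □

**Corollary 4.2** *Consider parameter rules with $\alpha\in[\alpha_0,\alpha_1]\subset(0,\infty)$ and $\gamma\in[\gamma_0,\gamma_1]\subset(0,1)$, where $\alpha_1$ and $\gamma_1$ may depend on $n$. From every nondegenerate initial simplex, every such rule collapses on some uniformly convex $C^1$ function in each of the following cases.*

(a) *$\alpha_0=1$, $\gamma_0=1/2$ and $n\ge4$. Given $0<\nu<1/2$, the gradient can be made locally $\nu$-Hölder continuous for all large $n$.*

(b) *$\alpha_0$ and $\gamma_0$ are arbitrary, and $n\ge\max\{2+2/\alpha_0,\ 2/\gamma_0\}$.*

(c) *$\gamma_0\ge1/2$, $\alpha_0\gamma_0>1$ and $n$ is large. In this case the function can be chosen in $C^2$.*

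*Proof* Condition (4.1) holds whenever $\chi<1$ and $a\le\alpha_0n/(1+\alpha_0)$. For (b), take $a=2$. For (a) and (c), take $a=\lfloor\alpha_0n/(1+\alpha_0)\rfloor$. Then $\chi\le a/n<1$, and $\nu_*\to\alpha_0\gamma_0$ as $n\to\infty$. □

### 4.2 A constant contraction parameter

When $\gamma$ is constant, the pattern can be made periodic. An eigenvalue estimate then replaces Step 3 and gives two derivatives already for $\alpha=1$.

**Theorem 4.3** *Let $n\ge3$ and $1/2\le\gamma<1$. For every nondegenerate initial simplex there is a uniformly convex $f\in C^2(\mathbb R^n)$ on which the method with contraction parameter $\gamma$ collapses, whatever reflection parameters $\alpha\ge1$ are used. In particular, this holds for the standard parameters and for (1.2).*

*Proof* Take $a=\lfloor n/2\rfloor+1$ and $b=\lceil n/2\rceil$, so that $2a-2\le n\le2a-1$. In each phase, contract the oldest upper vertex $N$ times in succession, and then contract $z_j$. After $k$ steps of a phase, the heights from oldest to newest are $h_k,\dots,h_{k+a-1}$, where

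$$h_{k+a}=\gamma h_k+\frac{1-\gamma}n(h_{k+1}+\dots+h_{k+a-1}).\tag{4.7}$$

Let $\lambda\in(0,1)$ be the unique positive root of

$$P(t)=t^a-\gamma-\frac{1-\gamma}n(t+\dots+t^{a-1}).$$

By the Perron-Frobenius theorem, $\lambda^{-k}h_k$ converges to a positive linear functional of $(h_0,\dots,h_{a-1})$, uniformly on bounded sets. We start with heights $1,\lambda,\dots,\lambda^{a-1}$ and choose $t_j$ so that this limit is 1 in every phase. Put

$$\eta=\lambda^{N-2/3},\qquad \theta=\lambda^{1/3},$$

and let $N$ be large.

*Step 1: the phases are regular and the heights decrease.* If a phase starts regularly, its final heights are $\lambda^N(\lambda^i+o(1))$ for $0\le i<a$. By (2.2) and (2.4), the next initial heights are proportional to $\lambda^i-\kappa+o(1)$, where

$$\kappa=\frac{(1-\gamma)\sigma}{\gamma bn+(1-\gamma)a},\qquad \sigma=1+\lambda+\dots+\lambda^{a-1}.$$

Put $q=\lambda^{a-1}$. We claim that $\kappa\sigma<q$. We have $q>\gamma\ge1/2$, and $\sigma\le a(1+q)/2$ by convexity of $i\mapsto\lambda^i$. Hence $\sigma^2\le\frac98a^2q$. Since $\gamma\ge1-\gamma$,

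$$\kappa\sigma\le\frac{\sigma^2}{bn+a}\le\frac{9a^2}{8(bn+a)}\,q<q.$$

The last inequality is immediate for $n=3$. For $a\ge3$ it follows from $bn\ge2(a-1)^2$.

In particular, the numbers $\lambda^i-\kappa$ $(0\le i<a)$ are positive and decreasing. The next term that (4.7) generates from them is $\lambda^a-\kappa+\kappa(1-\gamma)b/n$. Now

$$(1-\lambda)\sigma=1-\lambda^a=(1-\gamma)\Bigl(1-\frac{\sigma-1}n\Bigr)\ge(1-\gamma)\frac bn.$$

So this next term lies below $q-\kappa$ by at least $(1-\gamma)b(q-\kappa\sigma)/(n\sigma)>0$.

Thus the initial heights of every phase are within $o(1)$ of one of two fixed positive vectors. By induction, for a suitable $c_0$ and all large $N$, every phase is regular, $t_j\ge c\eta$, and $\varphi_j\le(\theta-c_0)\eta$ on $\Delta_j'$. The differences $h_k-h_{k+1}$ also satisfy (4.7), and the first $a$ of them are at least $c$. Comparison with the solution $\lambda^k$ gives

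$$h_k-h_{k+1}\ge c\,h_k\qquad(k\ge0).\tag{4.8}$$

*Step 2: the hidden slope.* Let $m=2a-1$ and $u=\gamma^{1/m}$. Since $n\le m$, the arithmetic-geometric mean inequality gives

$$P(u)\le u(1-u^{a-1})\Bigl(u^{a-1}-\frac{1+u+\dots+u^{m-1}}m\Bigr)<0.$$

Hence $u<\lambda$. Equivalently, $\gamma=\lambda^{1+(a-1)\tau_0}$ for some $\tau_0>2$. Fix $\tau$ with $2<\tau<\min\{\tau_0,3\}$.

List the upper vertices and the base vertices by age. A single matrix $T$ then maps the values of any affine function at the vertices of $\Delta_j$ to its values at those of $\Delta_{j+1}$, and $|\det T|=\gamma^{N+1}$.

Let $W_j$ be the exterior product of the value vectors of $\varphi_j$ and the $s_{j,l}$ on $\Delta_j$. One coordinate of $W_j$ is, up to sign, a height of $\Delta_j$. So $\|W_j\|\ge c_0$. By (2.2),

$$(\textstyle\bigwedge^{b+1}T)\,W_j=\pm\,t_j\,s_j(z_{j+b})\,W_{j+1}.$$

The spectral radius of $\bigwedge^{b+1}T$ is therefore at least $c\eta$. It equals the product of the $b+1$ largest moduli of eigenvalues of $T$. The other $a-1$ moduli have product at most $C\gamma^N/\eta\le C\eta^{(a-1)\tau_0}$. So some eigenvalue has modulus at most $C\eta^{\tau_0}\le\eta^\tau$.

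A nonzero real or imaginary part of a corresponding eigenvector defines an affine function $Y\ne0$. After scaling, $\|Y\|_{\Delta_j}\le\eta^3w_j$ for all $j$. By Lemma 2.1(c), every $v\in V$ satisfies $\|v\|_{\Delta_j}\ge(c\eta)^j\|v\|_{\Delta_0}$. Hence $Y\notin V$, and (3.1) holds with $Y_j=Y$. Let $f\in C^2$ be the function given by Proposition 3.3.

*Step 3: the algorithm follows the pattern.* First let $\alpha=1$. Consider the simplex after $k$ steps of phase $j$, so that $H=h_k$. By Step 1 and Lemma 3.2(b), all pieces of earlier phases satisfy $G+\varepsilon<0$ on it. Lemmas 3.1(a) and 3.2 then give, at each upper vertex $x$,

$$\varphi_j(x)-\theta\eta-o(H)\le f(x)/w_j\le\max\{\varphi_j(x)-\theta\eta,0\}+o(H).$$

They also give $f(z_j)/w_j=(1-\theta)\eta+o(H)$, and $f/w_j\le o(H)$ on the rest of the base.

If $k<N$, then $H\ge(\lambda^{-1/3}-o(1))\eta$. By (4.8), the oldest upper vertex is the unique worst vertex. Since $2(a-1)\le n$, its reflection satisfies $\varphi_j(x_r)\le h_{k+1}-h_k\le-cH$. For large $K$, the piece $G[L_j^-]$ makes $x_r$ worse than every vertex.

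If $k=N$, all heights are below $\theta\eta$, so $z_j$ is the unique worst vertex. Its reflection satisfies $s_j(x_r)=2a/(bn)-1+O(\eta)\le-c$. For large $K$, the piece $G[L_{j,j}]$ makes $x_r$ worse than every vertex.

In both cases $f(x_r)>f(\bar x)$. By convexity, taking $\alpha>1$ only increases $f(x_r)$. An inside contraction is therefore tried for every $\alpha\ge1$, and it is accepted by strict convexity. □

## 5 Final remarks and future research

We have shown that, within the parameter ranges of Theorem 4.1, no deterministic adaptation makes the Nelder-Mead method convergent to the minimizer on all continuously differentiable uniformly convex functions. Theorem 4.3 shows that the method of Gao and Han can fail on a $C^2$ function of this class in every dimension $n\ge3$. For $n=2$ their method is the standard one, and McKinnon's examples apply.

These results also mark a limit of the descent argument in [4]. With the standard parameters, every step in Theorem 4.3 satisfies the sufficient descent inequality of that paper. Its conclusion that the diameters tend to zero therefore cannot be strengthened to convergence to the minimizer. Reducing the share of reflections is not sufficient either, since that share is zero in all our examples. These are worst-case statements, with functions that depend on the initial simplex. They do not conflict with the good numerical performance reported for (1.2).

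Several questions remain. We obtain uniform convexity in the sense of (1.1), but not with a quadratic $\rho$; in the $C^2$ examples the Hessian vanishes at the limit point. For general rules with $\alpha=1$, we obtain a Hölder continuous gradient but not a Lipschitz one. It would be interesting to know whether some deterministic rule succeeds on all strongly convex functions with Lipschitz gradient. Our argument also does not cover randomized rules, or rules that let $\gamma$ approach 1 during a run.
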